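\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ii}{\mathbf{1}}

\title{Extremal Index of PageRank in Growing Networks\\ with Linked Followers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time a PageRank random walk needs to reach an influential node is governed by the tail and the extremal index of the ranks. We determine both for growing networks of constant out-degree in which a new node links to uniformly chosen nodes or copies their links, every link position being copied at the same rate $p<1$. The class contains linear preferential attachment, the copying model and rules with triadic closure, under which the followers of a node are linked. User preferences $Q$ are i.i.d., independent of the graph, and either sufficiently light-tailed or regularly varying with index $\beta>1$. Let $c$ be the damping factor and $\alpha=1/(p+c(1-p))$. In the graph with $n$ nodes we find the exact tail asymptotics, the extremal index and the limit law of the first hitting time at all levels $z\to\infty$ with $n(z^{-\alpha}+P\{Q>z\})\to\infty$. For $\beta<\alpha$ the Max-linear model has the tail index of PageRank, and it has the same extremal index if and only if the rule is tree-like. For $\beta>\alpha$ the tail indices differ. If $Q$ has a moment of order above $\alpha$, the list of the $k$ top nodes almost surely stops changing and is reached in a time of order $n^{1-1/\alpha}$.
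\end{abstract}

\section{Introduction}
A random walk is the simplest tool for locating influential nodes in a network that is too large to be inspected. If the walk met such nodes independently, the mean waiting time would be the reciprocal of their stationary probability. They come in clusters, and the waiting time is longer by a factor $1/\theta$, where $\theta$ is the extremal index. Markovich \cite{M17} posed the problem of finding $\theta$ for PageRank, and of comparing PageRank with the Max-linear model of \cite{GK}, in networks where the followers of a node may be linked to each other.

Let every node have $m$ outgoing links. Given a damping factor $c\in(0,1)$ and user preferences $Q_v>0$, the two indices of influence are defined by
\begin{equation}\label{def}
R_v=\frac cm\sum_{u\to v}R_u+Q_v,\qquad
M_v=\Big(\frac cm\max_{u\to v}M_u\Big)\vee Q_v .
\end{equation}
The nodes $u\to v$ are the followers of $v$, and links are counted with multiplicity. The PageRank random walk $\{X_t\}$ follows a uniformly chosen link with probability $c$. Otherwise it restarts at a node drawn proportionally to $Q$. Its stationary law $\pi$ is proportional to $R$.

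Power tails of $R$ are known on branching trees \cite{JO,VL} and in the directed configuration model \cite{CCPQ}. For preferential attachment, expected ranks were computed in \cite{AL}, and local convergence of PageRank was proved in \cite{GHL}. Closest to our work, Banerjee and Olvera-Cravioto \cite{BO} found the tail exponent of the limiting PageRank under preferential attachment, through upper and lower bounds, and the growth rate of the rank of the oldest node. All these models are locally trees. The extremal index was studied in \cite{M17,M21,M22} for arrays of random variables (r.v.s) that stand for the ranks of followers. There it is expressed through the indices of the columns of the array, which are taken as given.

We compute the extremal index from the rule by which the network grows. The rules are defined in Section~\ref{S3}. They have a copying rate $p\in[0,1)$ and may create a triangle at every step. Put
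\begin{equation}\label{alpha}
\gamma=p+c(1-p),\qquad \alpha=1/\gamma>1 .
\end{equation}
Let the preferences be i.i.d., independent of the graph, with a tail that is regularly varying with index $\beta>1$ or is $o(x^{-\alpha})$ (then put $\beta=\infty$). We prove that the tail index of PageRank is $\min(\alpha,\beta)$, find the exact constant, and obtain the following picture.
\begin{itemize}
\item If $\beta>\alpha$, as for uniform preferences, high ranks belong to old nodes. The extremal index is the number $\theta_0$ in (\ref{theta0}). It does not depend on the preferences, and $\theta_0\sim1-c$ as $c\to1$.
\item If $\beta<\alpha$, high ranks are caused by single large preferences. For tree-like rules the extremal index equals $1-c^\beta m^{1-\beta}$ for both $R$ and $M$. For all other rules it is strictly smaller for $R$ than for $M$.
\item If $\beta=\alpha$, the two values for $R$ are mixed with explicit weights.
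\end{itemize}
These statements concern the finite graph, at all levels $z\to\infty$ such that $n(z^{-\alpha}+P\{Q>z\})\to\infty$. To our knowledge the exact tail asymptotics and the extremal index are new even for the Barab\'asi--Albert rule.

Section~\ref{S2} recalls how the extremal index determines hitting times. Section~\ref{S3} introduces the networks and the constant $\theta_0$ (Theorem~\ref{T1}). Section~\ref{S4} contains the main result (Theorem~\ref{T2}) and the comparison with the Max-linear model (Theorem~\ref{T3}). Section~\ref{S5} treats the top of the ranking (Theorem~\ref{T4}) and discusses the results.

\section{Related Work}\label{S2}
A stationary sequence has extremal index $\theta$ if, at levels exceeded on average $\tau$ times in $N$ steps, the probability of no exceedance in $N$ steps tends to $e^{-\theta\tau}$ \cite{LLR}. For regenerative sequences $1/\theta$ is the limiting mean number of exceedances in a cycle that contains one \cite{Ro}. We need this fact uniformly over graphs.

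Consider a finite graph, and let $\Pi$ be the transition matrix of a step along a uniformly chosen link. Put
\[
g=\sum_{j\ge0}c^j\Pi^j,\qquad g^*(w,v)=(c/m)^{d(w,v)},\qquad B=\frac1{1-c},
\]
where $d$ is the directed distance. Then $g^*\le g$, $\sum_vg(w,v)=B$, and
\[
R_v=\sum_wQ_wg(w,v),\qquad M_v=\max_wQ_wg^*(w,v).
\]
A \emph{tour} is the part of the walk between two restarts. A tour started at $w$ visits a set $A$ on average $g(w,A)=\sum_{v\in A}g(w,v)$ times. Let $f(w,A)\le g(w,A)$ be the probability that it meets $A$. Define
\[
T(A)=\sum_{v\in A}R_v=\sum_wQ_wg(w,A),\quad H(A)=\sum_wQ_wf(w,A),\quad\theta(A)=\frac{H(A)}{T(A)}.
\]
The function $H$ is monotone and subadditive, and $\pi(A)=(1-c)T(A)/\sum_wQ_w$. Splitting $H(A)$ according to the node $v$ of first entrance gives numbers $\eta_v\ge0$ with
\begin{equation}\label{entrance}
H(A)=\sum_{v\in A}\eta_v,\qquad R_v=\sum_{w\in A}\eta_wg(w,v),\quad v\in A.
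\end{equation}
Let $\tau_A$ be the first hitting time of $A$ by the stationary walk.

\begin{lemma}\label{L1}
For nonempty $A$ we have $1-c\le\theta(A)\le1$. For fixed $c$, uniformly over graphs and preferences,
\[
\sup_{N\ge0}\big|P\{\tau_A>N\}-e^{-\theta(A)\pi(A)N}\big|\to0\qquad\text{as }\pi(A)\to0 .
\]
\end{lemma}
\begin{proof}
A complete tour meets $A$ with probability $h=H(A)/\sum_wQ_w=B\theta(A)\pi(A)$. Its last node has law $\pi$, so $h\ge\pi(A)$. Together with $H\le T$ this gives the bounds. The initial, incomplete tour meets $A$ with probability at most $B\pi(A)$. The number $J$ of the first complete tour that meets $A$ is geometric with parameter $h\to0$, so $hJ$ is asymptotically standard exponential. Tour lengths are i.i.d.\ geometric with mean $B$ in every graph. By the strong law, $\tau_A/J\to B$ in probability.
\end{proof}

The lower bound $1-c$ was obtained for sampled degrees in \cite{AMS}. By Lemma~\ref{L1}, the following definition is the usual one for the sequence $\{R_{X_t}\}$, conditionally on the network.

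\begin{definition}
In a sequence of random networks let $A_n=\{v:R_v>z_n\}$. PageRank has extremal index $\theta$ at the levels $z_n$ if $\pi(A_n)\to0$ and $\theta(A_n)\to\theta$ in probability. For the Max-linear model, observed along the same walk, $A_n$ is replaced by $A_n^*=\{v:M_v>z_n\}$.
\end{definition}

We use Karamata's theorem and Potter's bounds \cite{BGT}. We also use the inequalities of von Bahr--Esseen and Rosenthal \cite{Pe}: for independent centered $\zeta_i$, the moment $E|\sum\zeta_i|^r$ is at most $2\sum E|\zeta_i|^r$ if $1\le r\le2$, and at most $C_r\{\sum E|\zeta_i|^r+(\sum E\zeta_i^2)^{r/2}\}$ if $r>2$.

\section{Ranks in a Growing Network}\label{S3}
Fix $m,\ell\ge1$. A \emph{rule} is the law of a random pattern
\[
\xi:\{1,\dots,m\}\to\{1,\dots,\ell\}\times\{0,1,\dots,m\}.
\]
Node 1 has $m$ loops. Node $n\ge2$ draws uniform \emph{seeds} $U_{n,1},\dots,U_{n,\ell}$ from $\{1,\dots,n-1\}$ and a pattern $\xi_n$, all independently. The target of its $i$th link is
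\[
t_n(i)=\begin{cases}U_{n,l},&\xi_n(i)=(l,0)\quad\text{(a direct link)},\\
t_{U_{n,l}}(j),&\xi_n(i)=(l,j),\ j\ge1\quad\text{(a copy)}.\end{cases}
\]
Our only assumption on the rule is that, for some $p\in[0,1)$,
\begin{equation}\label{balance}
\sum_{i,l}P\{\xi(i)=(l,j)\}=p,\qquad j=1,\dots,m.
\end{equation}
The mean number of direct links is then $m(1-p)$. We call the rule \emph{tree-like} if, almost surely, any two links that use the same seed copy two different links of it. Here are three examples.
\begin{enumerate}
\item Link $i$ uses seed $i$. It is direct with probability $1-p$ and otherwise copies a uniformly chosen link. This is linear preferential attachment in the redirection form of \cite{KR}. For $p=1/2$ targets are chosen proportionally to their total degree \cite{BA}.
\item With probability $p$ link $i$ copies link $i$ of a common prototype, and otherwise it goes to a seed of its own. This is the copying model \cite{Ku}.
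\item A node links to one seed and copies $m-1\ge1$ of its links, chosen uniformly. Here $p=1-1/m$. This is triadic closure in the spirit of \cite{JR}.
\end{enumerate}
The first two rules are tree-like and the third is not.

Throughout, the preferences are i.i.d.\ copies of a r.v.\ $Q>0$ with $EQ=1$, independent of the growing graph $G$. We assume that
\begin{equation}\label{Q}
P\{Q>x\}\text{ is regularly varying with index }-\beta<-1,\quad\text{or is }o(x^{-\alpha}).
\end{equation}
When the second alternative is used we put $\beta=\infty$. We write $R_v=R_v(n)$ for the rank in the graph with $n$ nodes. Constants $C$ do not depend on $n$, on nodes or on levels.

Apart from the loops, links point to older nodes. Hence $g(u,v)$ does not change as the graph grows, and $g(u,v)\le g(v,v)=1$ for $v\ge2$. Let $S_v=S_v(n)=\sum_{u\le n}g(u,v)$ be the rank under unit preferences. The next lemma shows that the growth exponent known from \cite{AL,BO} is the same for all rules with a given $p$.

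\begin{lemma}\label{L2}
Let $n\ge v$.

(a) $n^{-\gamma}S_v(n)\to V_v\in(0,\infty)$ a.s., and $\|n^{-\gamma}S_v(n)-V_v\|_2\le C(nv)^{-\gamma/2}$.

(b) $\|\sup_nn^{-\gamma}S_v(n)\|_r\le C_rv^{-\gamma}$ for every $r\ge1$.

(c) If $r>1$, $EQ^r<\infty$ and $\rho=\max(1/2,1/r)$, then $E[|R_v-S_v|^r\mid G]\le CS_v^{\rho r}$.
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{green}
g(u,v)=\Ii\{u=v\}+\frac cm\sum_jg(t_u(j),v).
\end{equation}
Let $\mathcal F_n$ be generated by the seeds and patterns of the first $n$ nodes. Put $Z_n=S_v(n)-p/\gamma\ge1-p/\gamma>0$. By (\ref{balance}) and (\ref{green}), the increment $\Delta=Z_{n+1}-Z_n=g(n+1,v)\in[0,B]$ satisfies
\begin{align}
E[\Delta\mid\mathcal F_n]&=\frac c{mn}\Big(m(1-p)S_v+p\sum_{u\le n}\sum_jg(t_u(j),v)\Big)\nonumber\\
&=\frac{c(1-p)S_v+p(S_v-1)}n=\frac{\gamma Z_n}n.\label{drift}
\end{align}
So $Z_n/e_n$ is a martingale, where $e_n=\Gamma(n+\gamma)/\Gamma(n)=n^\gamma(1+O(1/n))$. For an integer $r\ge2$ we have $(Z_n+\Delta)^r\le Z_n^r+rZ_n^{r-1}\Delta+CZ_n^{r-2}\Delta$, whence
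\[
EZ_{n+1}^r\le(1+r\gamma/n)EZ_n^r+Cn^{-1}EZ_n^{r-1}.
\]
Since $Z_v\le B$ and $\sum_{j\ge v}j^{-1}(j/v)^{-\gamma}\le C$, induction on $r$ gives $EZ_n^r\le C_r(n/v)^{r\gamma}$. Doob's inequality yields (b). The martingale increments after time $n$ have total variance at most $C\sum_{j\ge n}j^{-1-2\gamma}(j/v)^\gamma\le C(nv)^{-\gamma}$. This gives (a), except for positivity.

By the Borel--Cantelli lemma $v$ receives infinitely many direct links, so eventually $Z_n>B$. From then on
\[
(Z_n+\Delta-B)^{-1}\le(1-\Delta/Z_n)(Z_n-B)^{-1},
\]
and $(Z_n-B)^{-1}\prod_{j<n}(1-\gamma/j)^{-1}$ is a nonnegative supermartingale. It is a.s.\ bounded, so $V_v>0$.

Finally, (c) follows from the moment inequalities of Section~\ref{S2} applied to $\sum_u(Q_u-1)g(u,v)$, since $g\le B$ and $S_v\ge1$.
\end{proof}

The graph of links need not be locally a tree, but the graph of seeds is. We therefore describe the followers of an old node on a Yule tree. Continuous-time branching limits are also used in \cite{GHL,BO}.

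A root $o$ is born at time 0. For each $l\le\ell$, every individual bears children of type $l$ at rate 1, and each child receives an independent pattern. A child of type $l$ treats its parent as its $l$th seed. Its links that use other seeds go to a cemetery $\partial$, as do all links of $o$. Let $\sigma_y$ be the birth time of $y$. Let $g(y,x)\le1$ be the sum of $(c/m)^{\rm length}$ over the paths of links from $y$ to $x$, and put $S_x(t)=\sum_{\sigma_y\le t}g(y,x)$.

\begin{lemma}\label{L3}
The limits $W_x=\lim_{t\to\infty}e^{-\gamma t}S_x(t)$ exist and are positive a.s. For $W=W_o$ we have $EW=1-p/\gamma$ and $\operatorname{Var}W\le EW$. Moreover, a.s.,
\begin{equation}\label{fixed}
W_x=\frac cm\sum_{y\to x}W_y .
\end{equation}
\end{lemma}
\begin{proof}
The process $S_o(t)$ is bounded by the population size. As in (\ref{drift}), $Z(t)=S_o(t)-p/\gamma$ has drift $\gamma Z(t)$, and its jumps lie in $[0,1]$. So $e^{-\gamma t}Z(t)$ is a martingale with variance at most $\int_0^\infty e^{-2\gamma t}\gamma EZ(t)\,dt=1-p/\gamma$. This gives the limit and its first two moments.

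The subtree of $y$ is a copy of the whole tree, independent of the history up to $\sigma_y$. Thus $e^{\gamma\sigma_y}W_y$ is a copy of $W$. By Fatou's lemma $W_o\ge\frac cm\sum_{y\to o}W_y$. The root has infinitely many children with a direct link to it, and their subtrees are independent. Hence $W>0$ a.s.

By (\ref{balance}), the mean in-degree $D(t)$ of $o$ solves $D'=m(1-p)+pD$ with $D(0)=0$. So $D'(t)=m(1-p)e^{pt}$. Let $s\ge1$ and let $F_y$ be $e^{-s\gamma\sigma_y}$ times a fixed nonnegative functional of the subtree of $y$, shifted to start at time 0. The links of $y$ are determined at its birth, so
\begin{equation}\label{many}
E\,\frac cm\sum_{y\to o}F_y=\frac cm\int_0^\infty e^{-s\gamma t}D'(t)\,dt\;EF_o=\frac{c(1-p)}{s\gamma-p}\,EF_o .
\end{equation}
For $s=1$ the factor is 1. So both sides of the Fatou inequality have the same mean, which proves (\ref{fixed}).
\end{proof}

The terms in (\ref{fixed}) are dependent when followers are linked. In $G$, call the \emph{family} of $v$ the set consisting of $v$ and of all nodes from which $v$ is reached by passing repeatedly to seeds.

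\begin{lemma}\label{L4}
Let $z\to\infty$ and $a=nz^{-\alpha}\to\infty$. Fix $0<x<K$. Consider the members $w\le\lceil Ka\rceil$ of the family of $\lceil xa\rceil$, the links between them, and the marks $R_w/z$. This marked graph converges in law to the graph on $\{y:\sigma_y\le\log(K/x)\}$ with marks $x^{-\gamma}W_y$. For two different values of $x$ the convergence is joint, with independent limits. Also, $N^\gamma V_N\to W$ in law, and $W$ has all moments.
\end{lemma}
\begin{proof}
Put $v=\lceil xa\rceil$ and fix $L>K$. If the family has $s$ members among the first $j$ nodes, a given seed of node $j+1$ equals a given member with probability $1/j$. Two of its seeds fall into the family with probability $O(s^2/j^2)$. The mean family size at time $La$ is at most $\prod_{v\le j<La}(1+\ell/j)=O(1)$. Hence, with probability tending to one, no node up to $La$ has two seeds in the family. By the Poisson limit for Bernoulli trials, the family, in the time scale $\log(j/v)$, converges to the Yule tree up to time $\log(L/x)$. The same argument for the union of two families shows that they are disjoint with probability tending to one and have independent limits.

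The target of a link of $u\ge2$ is reached from $u$ by passing to seeds. So no link enters the family from outside, and a member other than $v$ obtains links into the family only through its seed in the family. Therefore the internal links are those of the Yule tree. The numbers $L^{-\gamma}S_w(\lfloor La\rfloor)$ converge jointly with them to $L^{-\gamma}S_y(\log(L/x))$, which tends to $x^{-\gamma}W_y$ as $L\to\infty$.

Since $z=(n/a)^\gamma$, Lemma~\ref{L2} gives, uniformly in $v\le w\le\lceil Ka\rceil$,
\[
E\big|R_w(n)/z-L^{-\gamma}S_w(\lfloor La\rfloor)\big|\le C(Lx)^{-\gamma/2}+o(1).
\]
This difference depends only on the preferences and on the seeds and patterns of nodes younger than $w$. It is thus independent of the event that $w$ belongs to the family. Sum over the members $w\le\lceil Ka\rceil$, whose mean number is bounded, and let $L\to\infty$. This proves the convergence of the marked graphs. In the same way $S_N(\lfloor LN\rfloor)\to S_o(\log L)$ in law, so $N^\gamma V_N\to W$ by Lemma~\ref{L2}(a). The moments of $W$ are finite by Lemma~\ref{L2}(b).
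\end{proof}

Given the tree, let $Y_0=o,Y_1,\dots$ be the Markov chain that moves from $x$ backwards along a link $y\to x$ with probability $cW_y/(mW_x)$. It is well defined by (\ref{fixed}), and it represents the route by which the walk arrived at a node of high rank. Put $\kappa=\alpha-1$ and
\begin{equation}\label{theta0}
\theta_0=(1-c)\,\frac{E\big[W_o\sup_{j\ge0}W_{Y_j}^{\kappa}\big]}{EW^\alpha}.
\end{equation}

\begin{theorem}\label{T1}
For every rule,
\begin{equation}\label{theta1}
\theta_0\,EW^\alpha=E\Big[W_o\Big(W_o^\kappa-\sup_{j\ge1}W_{Y_j}^\kappa\Big)_+\Big]
\end{equation}
and $1-c\le\theta_0<1-c^\alpha m^{1-\alpha}$. The lower bound is strict for tree-like rules. If $\alpha\le2$, then
\begin{equation}\label{upper}
\theta_0\le(1-c)\Big(\frac{(2\gamma-p)^2}{\gamma(\gamma-p)}\Big)^{\alpha-1}.
\end{equation}
In particular, for a fixed rule, $\theta_0=1-c+O((1-c)^2)$ as $c\to1$.
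\end{theorem}
\begin{proof}
Let $\phi\ge0$ be homogeneous of degree $s-1$. Conditioning on $Y_1$ and using (\ref{many}), we get
\begin{equation}\label{shift}
E[W_o\phi(W_{Y_1},W_{Y_2},\dots)]=\frac{c(1-p)}{s\gamma-p}\,E[W_o\phi(W_{Y_0},W_{Y_1},\dots)].
\end{equation}
For $s=\alpha$ the factor is $c$. So $E[W_oW_{Y_j}^\kappa]=c^jEW^\alpha$, and the numerator in (\ref{theta0}) is finite. Also $E[W_o\sup_{j\ge1}W_{Y_j}^\kappa]=cE[W_o\sup_{j\ge0}W_{Y_j}^\kappa]$, which gives (\ref{theta1}).

The lower bound is clear from (\ref{theta0}). Since $c<m$ and the sum in (\ref{fixed}) has infinitely many positive terms, $\min(W_o,W_{Y_1})>(c/m)W_{Y_1}$. By (\ref{theta1}),
\[
\theta_0EW^\alpha\le EW^\alpha-E[W_o\min(W_o,W_{Y_1})^\kappa]<\big(1-c(c/m)^\kappa\big)EW^\alpha .
\]

Now let the rule be tree-like, and call a child direct if it has a direct link to its parent. All other links of a direct child go to $\partial$. Let $y$ be the first direct child of $o$. Then $W_y$ is determined by the direct children of $y$ and their subtrees, and $W_o-\frac cmW_y$ by the rest of the tree. These two r.v.s are independent given $\sigma_y$. The r.v.\ $W$ is unbounded, because $o$ can have arbitrarily many direct children before time 1. Hence $P\{W_y>W_o\}>0$ and $\theta_0>1-c$.

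For $s=2$ the factor in (\ref{shift}) is $(\gamma-p)/(2\gamma-p)$. Thus
\[
E[W_o\sup_jW_{Y_j}]\le\sum_jE[W_oW_{Y_j}]=\frac{2\gamma-p}\gamma EW^2 .
\]
If $\kappa\le1$, H\"older's inequality bounds the numerator in (\ref{theta0}) by $(EW)^{1-\kappa}$ times the $\kappa$th power of this quantity. Moreover $EW^\alpha\ge(EW)^{1+\kappa}$, and $EW^2/(EW)^2\le(2\gamma-p)/(\gamma-p)$ by Lemma~\ref{L3}. This proves (\ref{upper}). The last statement follows since $\alpha-1=(1-p)(1-c)/\gamma$.
\end{proof}

Formula (\ref{theta1}) has the form familiar from tail processes of regularly varying time series \cite{BS}.

\section{Extremal Index of PageRank and the Max-Linear Model}\label{S4}
A large preference spreads along outgoing links, so we also need the limit of the out-neighborhood of a typical node. Take an infinite $\ell$-ary tree with root $\bar o$. Regard the $\ell$ successors of each node as its seeds, give the nodes independent patterns, and form the links as before. By (\ref{balance}), a given link is still unresolved after $s$ copying steps with probability at most $mp^s$. So every link has a target. For $\beta<\infty$ define, in this network,
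\[
\Lambda=E\sum_vg(\bar o,v)^\beta,\quad
\Lambda_1=E\sum_vg(\bar o,v)g^*(\bar o,v)^{\beta-1},\quad
\Lambda_2=E\sum_vg^*(\bar o,v)^\beta .
\]
Then $1\le\Lambda_2\le\Lambda_1\le\Lambda\le B$. For levels $z=z_n$ write
\[
a=nz^{-\alpha},\quad b=nP\{Q>z\},\quad C_0=EW^\alpha,\quad
\alpha'=\frac\alpha{\alpha-1},\quad\beta'=\frac\beta{\beta-1}.
\]
If $\beta=\infty$, all terms containing $b$ are omitted.

\begin{theorem}\label{T2}
Assume (\ref{balance}) and (\ref{Q}). Let $z\to\infty$ and $a+b\to\infty$, and put $A=\{v\le n:R_v>z\}$. Then
\begin{align}
|A|&=(1+o_P(1))\,(C_0a+\Lambda b),\label{r1}\\
T(A)&=(1+o_P(1))\,z\,(\alpha'C_0a+\beta'\Lambda b),\label{r2}\\
H(A)&=(1+o_P(1))\,z\,(\alpha'C_0\theta_0a+\beta'b).\label{r3}
\end{align}
Consequently $\pi(A)\to0$ in probability and
\begin{equation}\label{mix}
\theta(A)=\frac{\alpha'C_0\theta_0\,a+\beta'b}{\alpha'C_0\,a+\beta'\Lambda b}+o_P(1).
\end{equation}
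The extremal index of PageRank is $\theta_0$ if $\beta>\alpha$ and $1/\Lambda$ if $\beta<\alpha$. Given the network, the law of
\[
(1-c)\,z\,\big(\alpha'C_0\theta_0a+\beta'b\big)\,\tau_A/n
\]
converges in probability to the standard exponential law.
\end{theorem}
\begin{proof}
By Lemma~\ref{L1} and the law of large numbers for $\sum_wQ_w$, it suffices to prove (\ref{r1})--(\ref{r3}). Fix $K>1$ and $\varepsilon\in(0,1/2)$. Call the nodes of $J=\{1,\dots,\lceil Ka\rceil\}$ old and the others young. We shall let $n\to\infty$, then $K\to\infty$, then $\varepsilon\to0$. Passing to subsequences, we may assume that $a$ is bounded or tends to infinity. By Lemma~\ref{L2},
\begin{equation}\label{mass}
\sum_{v\le y}ER_v=\sum_{v\le y}ES_v\le Cn^\gamma y^{1-\gamma}=Cza^\gamma y^{1-\gamma}.
\end{equation}

\emph{Step 1: old nodes.} If $a$ is bounded, then $z|A\cap J|$, $T(A\cap J)$ and $H(A\cap J)$ are $O_P(z)$ by (\ref{mass}), which is negligible. Let $a\to\infty$. By (\ref{mass}), deleting the nodes $v\le a/K$ changes each of these three quantities by at most $CzaK^{\gamma-1}$ in mean. Let $A'$ be the remaining part of $A\cap J$.

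Apply (\ref{entrance}) to $A'$, and put $\eta_v=0$ outside $A'$. The system is triangular with unit diagonal. So, for $v=\lceil xa\rceil$ with $1/K<x<K$, the number $\eta_v/z$ is a function of the marked graph of Lemma~\ref{L4}. This function is continuous unless some mark equals 1. By Fubini's theorem, for almost every $x$ that event has probability zero in the limit.

In the limit, $A'$ becomes the finite set
\[
D_x=\{y:\ \sigma_y\le\log(K/x),\ W_y>x^\gamma\}.
\]
The backward chain started at $y$ visits $y'$ at most once, and does so with probability $W_{y'}g(y',y)/W_y$. Let $q_y$ be the probability, given the tree, that this chain avoids $D_x$ at all positive times. Decomposing according to the last visit to $D_x$, we get
\[
W_y=\sum_{y'\in D_x}W_{y'}q_{y'}\,g(y',y),\qquad y\in D_x .
\]
This is the system (\ref{entrance}). Hence $\eta_v/z$ converges in law to $x^{-\gamma}W_oq_o\Ii\{o\in D_x\}$.

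For $v>a/K$ the r.v.s $R_v/z\ge\eta_v/z$ are bounded in $L^r$ for some $r>1$, by Lemma~\ref{L2}. The terms belonging to two different values of $x$ are asymptotically independent. Truncation and Chebyshev's inequality therefore give, in probability,
\begin{align*}
\frac{|A'|}a&\to\int_{1/K}^KP\{W>x^\gamma\}\,dx,\qquad
\frac{T(A')}{za}\to\int_{1/K}^Kx^{-\gamma}E[W;W>x^\gamma]\,dx,\\
\frac{H(A')}{za}&\to\int_{1/K}^Kx^{-\gamma}E\big[W_o;\ W_o>x^\gamma,\ Y_j\notin D_x\text{ for all }j\ge1\big]\,dx .
\end{align*}
As $K\to\infty$, the first two integrals tend to $C_0$ and $\alpha'C_0$. By dominated convergence and (\ref{theta1}), the third tends to
\[
E\Big[W_o\int_0^\infty x^{-\gamma}\Ii\Big\{\sup_{j\ge1}W_{Y_j}\le x^\gamma<W_o\Big\}dx\Big]=\alpha'C_0\theta_0 .
\]

\emph{Step 2: two error terms.} Put
\begin{align*}
\mathcal E_1&=\sum_{v\notin J}\sum_wQ_wg(w,v)\,\Ii\{R_v-Q_wg(w,v)>\varepsilon z\},\\
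\mathcal E_2&=\sum_wQ_w\,\Ii\{Q_w>z/(2B)\}\,g(w,J).
\end{align*}
Given $G$, the indicator in $\mathcal E_1$ is independent of $Q_w$. Thus
\[
E\mathcal E_1\le\sum_{v\notin J}E[S_v;R_v>\varepsilon z].
\]
Let $\mu=\min(\alpha,\beta)$. Choose $r$ with $\max(1,\mu-1)<r<\mu$, and let $\rho<1$ be as in Lemma~\ref{L2}(c). Then choose $t\in(\mu-1,r)$ with $\rho t<\alpha-1$. By Markov's inequality,
\[
P\{R_v>\varepsilon z\mid G\}\le C_\varepsilon\big(S_v^\alpha z^{-\alpha}+S_v^{\rho t}z^{-t}\big).
\]
Lemma~\ref{L2}(b) gives $ES_v^{1+\alpha}\le Cz^{1+\alpha}(a/v)^{1+\gamma}$. It also gives $\sum_{v\le n}ES_v^{1+\rho t}\le Cn$, because $1+\rho t<\alpha$. Since $t+1>\mu$, we obtain
\begin{equation}\label{E1}
E\mathcal E_1\le C_\varepsilon\big(zaK^{-\gamma}+nz^{-t}\big)=C_\varepsilon zaK^{-\gamma}+o(z(a+b)).
\end{equation}
By (\ref{Q}) and Karamata's theorem, $nE[Q;Q>z/(2B)]=O(z(a+b))$. By (\ref{mass}), $\sum_{v\in J}ES_v=o(n)$. Hence
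\begin{equation}\label{E2}
E\mathcal E_2=o(z(a+b)).
\end{equation}

\emph{Step 3: young nodes.} Let $A_w(y)=\{v:Q_wg(w,v)>y\}$, so that $A_w(z)\subset A$. Put
\begin{gather*}
\widetilde N(y)=\sum_w|A_w(y)|,\qquad \widetilde T(y)=\sum_wQ_wg(w,A_w(y)),\\
\widetilde H(y)=\sum_wQ_w\Ii\{Q_w>y\}.
\end{gather*}
With $z'=(1-\varepsilon)z$ we claim that
\begin{equation}\label{sandwich}
\begin{aligned}
\widetilde N(z)-(\mathcal E_1+\mathcal E_2)/z&\le|A\setminus J|\le\widetilde N(z')+\mathcal E_1/z,\\
\widetilde T(z)-\mathcal E_2&\le T(A\setminus J)\le\widetilde T(z')+\mathcal E_1,\\
\widetilde H(z)-\mathcal E_2&\le H(A)-H(A\cap J)\le\widetilde H(z')+\mathcal E_1 .
\end{aligned}
\end{equation}
If $v\in A\setminus J$ and $v\notin A_w(z')$, the term $Q_wg(w,v)$ occurs in $\mathcal E_1$. This gives the second upper bound. It gives the first because a node of $A\setminus J$ that lies in no $A_w(z')$ contributes $R_v>z$ to $\mathcal E_1$. It gives the third because $f(w,A)-f(w,A\cap J)\le g(w,A\setminus J)$, and $A_w(z')$ contains no young node when $Q_w\le z'$.

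For the lower bounds, consider a pair $(w,v)$ with $v\in A_w(z)$. Its term $Q_wg(w,v)>z$ occurs in $\mathcal E_2$ if $v$ is old. It occurs in $\mathcal E_1$ if $v$ is young and also lies in $A_{w'}(z)$ for some $w'\ne w$. This gives the first two lower bounds. For the third, $Q_w>z$ implies $f(w,A)=1$, while $f(w,A\cap J)\le g(w,J)$.

\emph{Step 4: sums of independent terms.} Given $G$, each of $\widetilde N(z)$, $\widetilde T(z)/z$ and $\widetilde H(z)/z$ is a sum of independent terms bounded by $B(Q_w/z)\Ii\{Q_w>z/B\}$. If $\beta=\infty$, the sums have mean $o(a)$.

Let $\beta<\infty$ and $1<s<\min(2,\beta)$. By the von Bahr--Esseen inequality, each sum differs from its conditional mean by $O_P(b^{1/s})=o_P(a+b)$. By Potter's bounds and Karamata's theorem, uniformly in $0<h\le B$,
\[
\frac{P\{Qh>z\}}{P\{Q>z\}}=h^\beta+h\,o(1),\qquad
\frac{E[Q;Qh>z]}{zP\{Q>z\}}=\beta'h^{\beta-1}+o(1).
\]
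As $\sum_vg(w,v)=B$, the three conditional means are
\[
b(\Lambda^{(n)}+o(1)),\qquad \beta'b(\Lambda^{(n)}+o(1)),\qquad \beta'b(1+o(1)),
\]
where $\Lambda^{(n)}=n^{-1}\sum_{w,v}g(w,v)^\beta$.

It remains to check that $\Lambda^{(n)}\to\Lambda$ in probability. Take two independent uniform nodes and their seeds, iterated to a fixed depth. With probability tending to one these nodes are all distinct, so they form two $\ell$-ary trees with independent patterns. Copying chains in the infinite tree are finite. Hence the two out-neighborhoods of any fixed radius $d$ converge to independent copies of that of $\bar o$. The sum $\sum_vg(w,v)^\beta$ is bounded, and ignoring paths longer than $d$ changes it by $O(c^d)$. So the mean of $\Lambda^{(n)}$ tends to $\Lambda$ and its variance tends to zero.

Replacing $z$ by $z'$ changes these asymptotics by factors that tend to one as $\varepsilon\to0$. Together with Step 1 and (\ref{E1})--(\ref{sandwich}), this proves (\ref{r1})--(\ref{r3}).
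\end{proof}

The mechanism in Steps 3 and 4 is the single large innovation known from moving averages \cite{DR}. It also governs the Max-linear model.

\begin{theorem}\label{T3}
Assume (\ref{balance}), and let $Q$ be regularly varying with index $\beta>1$. Let $z\to\infty$ and $b\to\infty$, and put $A^*=\{v\le n:M_v>z\}$.

(a) For every $c$ we have $1-o_P(1)\le|A^*|/b\le\Lambda_2+o_P(1)$. Thus the tail index of the Max-linear model is $\beta$.

(b) If $\beta<\alpha$, then $|A^*|/b\to\Lambda_2$ in probability, and the extremal index of the Max-linear model is $1/\Lambda_1$.

(c) For tree-like rules $1/\Lambda=1/\Lambda_1=1-c^\beta m^{1-\beta}$. For all other rules $1/\Lambda<1/\Lambda_1$.
\end{theorem}
\begin{proof}
We have $A^*=\bigcup_wA_w^*$ with $A_w^*=\{v:Q_wg^*(w,v)>z\}$. Put $\widetilde N^*=\sum_w|A_w^*|$ and $\widetilde T^*=\sum_wQ_wg(w,A_w^*)$. Repeat Step 4 with $h=g^*(w,v)$. Ignoring paths longer than $d$ changes $g^*$ only at nodes at distance greater than $d$, so the error is again $O(c^d)$. We get, in probability,
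\[
\widetilde N^*/b\to\Lambda_2,\qquad \widetilde T^*/(zb)\to\beta'\Lambda_1 .
\]
Part (a) follows from $|\{w:Q_w>z\}|\le|A^*|\le\widetilde N^*$.

Let $\beta<\alpha$, so that $a=o(b)$. By (\ref{mass})--(\ref{E2}), for fixed $K$ and $\varepsilon$ the quantities $T(J)$, $\mathcal E_1$ and $\mathcal E_2$ are $o_P(zb)$. If $v\in A_{w'}^*$ and $w\ne w'$, then $R_v-Q_wg(w,v)>z$. As in Step 3,
\[
\widetilde N^*-(\mathcal E_1+\mathcal E_2)/z\le|A^*|,\qquad
\widetilde T^*\le T(A^*)\le\widetilde T^*+\mathcal E_1+T(J).
\]
Also $\widetilde H(z)\le H(A^*)\le H(A)$, and both bounds are $(1+o_P(1))\beta'zb$. This proves (b).

For (c), note that $\Lambda=\Lambda_1$ exactly when $g(\bar o,\cdot)=g^*(\bar o,\cdot)$ a.s., that is, when no node is reached from $\bar o$ by two paths. If the rule is not tree-like, then with positive probability $\bar o$ has a double link, or links both to a seed and to a target of that seed. So $\Lambda>\Lambda_1$.

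If the rule is tree-like, trace back two different links of one node. While they pass through the same seeds they occupy different positions and neither is direct. They must therefore separate into different seeds before either ends, and their targets lie in disjoint subtrees. Thus paths are unique, and $\Lambda=\Lambda_1=\sum_{d\ge0}m^d(c/m)^{\beta d}$.
\end{proof}

\section{Application to the Search for the Most Influential Nodes}\label{S5}
Theorem~\ref{T2} concerns levels exceeded by a growing number of nodes. When the network dominates the preferences, we can also treat a fixed number of top nodes. Persistence of the node of largest degree is a known phenomenon \cite{DM}. The next theorem establishes persistence for PageRank.

\begin{theorem}\label{T4}
Assume (\ref{balance}) and $EQ^r<\infty$ for some $r>\alpha$. Almost surely the limits $V_v$ can be ordered as $V_{v_1}>V_{v_2}>\cdots$, and the following hold for every $k$.

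(a) For all large $n$ the $k$ nodes of highest PageRank are $v_1,\dots,v_k$, in this order, and $n^{-\gamma}R_{v_i}(n)\to V_{v_i}$.

(b) Let $A=\{v_1,\dots,v_k\}$, and let $\bar\eta$ solve $V_v=\sum_{w\in A}\bar\eta_wg(w,v)$, $v\in A$. Given the network, $n^{\gamma-1}\tau_A$ converges in law to an exponential r.v.\ with rate $(1-c)\sum_{w\in A}\bar\eta_w>0$.
\end{theorem}
\begin{proof}
By Lemma~\ref{L2},
\[
\|n^{-\gamma}(R_v(n)-S_v(n))\|_r\le Cv^{-\gamma}(v/n)^{\gamma(1-\rho)} .
\]
This is summable along $n=\lceil v\lambda^j\rceil$ for each $\lambda>1$, and $R_v(n)$ is nondecreasing in $n$. Letting $\lambda\downarrow1$ gives $n^{-\gamma}R_v(n)\to V_v$ a.s. Taking $\lambda=2$ gives $\|\sup_nn^{-\gamma}R_v(n)\|_r\le Cv^{-\gamma}$. Since $r\gamma>1$, it follows that $\sup_nn^{-\gamma}R_v(n)\to0$ a.s.\ as $v\to\infty$. If the positive numbers $V_v$ are distinct, this proves (a). Then (b) follows from (\ref{entrance}) and Lemma~\ref{L1}.

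It remains to show that $\mathcal T=\{V_v=V_w\}$ is a null event for $v<w$. Choose a pattern $\xi^\circ$ of positive probability with a direct link, say $\xi^\circ(i_0)=(l,0)$. For $N>w$, let $G^N$ be obtained from $G$ by setting $U_{N,l}=v$ and $\xi_N=\xi^\circ$, keeping all other seeds and patterns. It has the law of $G$ conditioned on $\mathcal B_N=\{U_{N,l}=v,\ \xi_N=\xi^\circ\}$. Let $\mathcal T_N$ be the event that $V_v=V_w$ in $G^N$. We first show that
\begin{equation}\label{tie}
P(\mathcal T\cap\mathcal T_N)\to0 .
\end{equation}

For $x\in\{v,w\}$ put $y_{u,i}=g(t_u(i),x)$. By (\ref{green}), $S_x(n)=1+\frac cm\sum_{u\le n}\sum_iy_{u,i}$. If link $i$ of $u$ copies link $j$ of the seed $U$, then $y_{u,i}=y_{U,j}$. If it is direct, then $y_{u,i}=\Ii\{U=x\}+\frac cm\sum_jy_{U,j}$. This recursion is affine, so
\[
S_x(n)=S_x^0(n)+\sum_iy_{N,i}\,\omega_i(n),\qquad n\ge N,
\]
where $S_x^0$ and $\omega_i$ are the same in $G$ and $G^N$. Explicitly, $\omega_i(n)=\frac cm\sum_{u\le n}\sum_jy'_{u,j}$, where $y'$ vanishes for $u<N$, equals $\Ii\{j=i\}$ for $u=N$, and solves the homogeneous recursion for $u>N$. In particular $\omega_i$ does not depend on $x$.

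As in (\ref{drift}), $\omega_i(n)/e_n$ is a nonnegative martingale. Its limit $\omega_i$ has mean at most $CN^{-\gamma}$. Induction on $u$ gives $y'_{u,j}\ge\frac cmg(t_u(j),N)$, and hence $\omega_i\ge\frac cmV_N$.

If link $i$ of node $N$ uses a uniform seed, then $Ey_{N,i}\le CES_x(N)/N\to0$. In $G^N$ the links that use seed $l$ end at nodes not exceeding $v$. They have $y_{N,i}=0$ for $x=w$, while $y_{N,i_0}\ge1$ for $x=v$. So the passage from $G$ to $G^N$ increases $V_v-V_w$ by at least $\frac cmV_N-o_P(N^{-\gamma})$. Since $N^\gamma V_N\to W>0$ in law, (\ref{tie}) follows.

Let $\mathcal D$ be an atom of the finite $\sigma$-field $\mathcal F_j$. Given $\mathcal D$, the events $\mathcal B_N$, $N>\max(j,w)$, are independent with probabilities of order $1/N$. Bessel's inequality gives
\[
\sum_NP(\mathcal B_N)\big(P(\mathcal T_N\mid\mathcal D)-P(\mathcal T\mid\mathcal D)\big)^2\le1 .
\]
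Thus $P(\mathcal T_N\mid\mathcal D)\to P(\mathcal T\mid\mathcal D)$ along a subsequence. By (\ref{tie}), $P(\mathcal T\mid\mathcal D)\le1/2$. This holds for all $j$ and all atoms, so $P(\mathcal T)=0$ by L\'evy's zero--one law.
\end{proof}

Consider uniform preferences, the customary $c=0.85$, and $p=1/2$. Then $\alpha\approx1.081$, and Theorem~\ref{T1} gives $0.15\le\theta_0<0.17$. This holds for the Barab\'asi--Albert rule with any $m$ and for triadic closure with $m=2$. A tour that meets an influential node meets about six of them on average, and the top node is found after a number of steps of order $n^{0.075}$.

We can now compare these networks with the array model of \cite{M17}, in which PageRank and the Max-linear model are stated to share both indices. For regularly varying preferences, the condition $\beta<\alpha$ is equivalent to
\[
c<c_*=\frac{1/\beta-p}{1-p}.
\]
Below $c_*$ the two models share the tail index, and they share the extremal index exactly for tree-like rules. Linked followers make the mean cluster of PageRank strictly larger than that of the Max-linear model. Above $c_*$ PageRank has the heavier tail.

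For dominating preferences, \cite{M17} proposes the value $(1-c)^\beta$. When $\beta>1$ this is below $1-c$, so by Lemma~\ref{L1} it cannot be the extremal index along the walk. In our networks that index is $1/\Lambda$. The prediction of \cite{M17} that clusters become large as $c\to1$ is confirmed, with $\theta_0\sim1-c$.

For a tree-like rule and fixed $c$, the tail index $\min(\alpha,\beta)$ is continuous in $\beta$, but the extremal index is not. At $\beta=\alpha$ it drops from $1-c^\alpha m^{1-\alpha}$ to the strictly smaller value $\theta_0$, and (\ref{mix}) describes the boundary case.

Our graphs have constant out-degree and no directed cycles other than the initial loops. Networks in which old nodes create new links, and preferences with $\beta\le1$, are not covered and remain for further study.

\end{document}
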